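# The Two-Cut Bundle Interior Proximal Method with Constant Stepsize: Sharp Complexity on Lipschitz Convex Functions in Every Dimension

Claude

*Autonomous unpublished manuscript*

We determine the worst-case number of iterations that the bundle interior proximal method needs to minimize a Lipschitz convex function on the nonnegative orthant of $\mathbb R^p$ to accuracy $\varepsilon$. The stepsize is constant, and the model is the maximum of the aggregate cut and the newest cut. For fixed parameters, this number has order $\varepsilon^{-1}$ if $p=1$, $\varepsilon^{-5/2}$ if $p=2$, and $\varepsilon^{-3}$ if $p\ge3$. The planar upper bound holds for every lower model that dominates these two cuts at every iteration. It fails if the aggregate cut is discarded at serious steps. The same results hold for the standard unconstrained proximal bundle method.

## 1. Introduction

Our subject is the cost of solving the problem

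$$(\mathrm P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in X=\mathbb R^p_+,$$

where $f:\mathbb R^p\to\mathbb R$ is convex and Lipschitz, and an oracle returns $f(y)$ and one subgradient $s(y)$.

The proximal methods of Auslender, Teboulle and Ben-Tiba [1] stay in the interior of $X$ by means of a distance that is homogeneous of order two. Nguyen Thi Thu Van, Nguyen and Strodiot [12] turned them into a bundle method, along the lines of Correa and Lemaréchal [3], and proved its convergence without a rate. Their theorem covers the full cutting-plane model and also the *two-cut model*

$$\widehat f^{\,1}=c^0,\qquad \widehat f^{\,i+1}=\max\{l^i,c^i\}\quad(i\ge1).\tag{1}$$

Here $c^i$ is the newest cut and $l^i$ is the aggregate cut, a device due to Kiwiel [7]. Aggregation was left out of the experiments in [12] because the test problem was small. We ask what (1) costs when the dimension is small.

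For the standard proximal bundle method with constant stepsize, Kiwiel [8] proved the bound $O(\varepsilon^{-3})$. Du and Ruszczyński [5] and Díaz and Grimmer [4] obtained better rates under growth or smoothness assumptions. Liao and Zheng [10] treated Hölder smooth functions and sharpened the dependence on the parameters, but their exponent for Lipschitz functions is still $3$. The order $\varepsilon^{-2}$ can be reached by adapting the stepsize to $\varepsilon$ or by changing the descent test [4, 9, 10]. Lin and Zhang [11] proved linear convergence for piecewise smooth functions with quadratic growth when enough cuts are stored. None of these estimates exploits the dimension.

Fix the stepsize, the descent parameter, the kernel, the Lipschitz constant and a bound on the initial distance to a solution. We prove that the worst-case number of iterations with the model (1) satisfies, as $\varepsilon\to0$,

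$$N_p(\varepsilon)\asymp\begin{cases}\varepsilon^{-1}&\text{if }p=1,\\ \varepsilon^{-5/2}&\text{if }p=2,\\ \varepsilon^{-3}&\text{if }p\ge3.\end{cases}\tag{2}$$

This holds for every kernel admitted in [12], and also for the standard unconstrained method. So, for this model, Kiwiel's exponent can be lowered exactly when $p\le2$. Already in the plane, the worst case is worse than the $O(\varepsilon^{-2})$ guarantee of the projected subgradient method.

The main work is the planar upper bound. We show that, apart from a lower-order number of iterations, long sequences of null steps occur only in thin valleys of $f$. In the plane, a thin valley leaves the iterates no room to move sideways. The aggregate cut then deteriorates only through the curvature of the valley floor. It must be renewed $O(\varepsilon^{-1/2})$ times, at a cost of $O(\varepsilon^{-2})$ iterations each time. With a third variable, a sideways oscillation can spoil it after every few serious steps.

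Some ingredients are borrowed. The basic estimates of Section 2 adapt those of [3, 4, 8, 12]. Lemma 3.1 is a perturbed form of an inequality of Radzik [13] for Newton's method. Our examples use the zigzagging of the Frank–Wolfe method [2], whose connection with null steps is studied in [6].

Section 2 describes the method and its basic estimates. Section 3 proves the upper bounds for $p=1$ and $p=2$. Section 4 gives the matching examples.

## 2. Bundle Interior Proximal Method

We use the kernels of [12]. Let $h$ be a closed convex function with domain in $[0,+\infty)$, strictly convex and twice continuously differentiable on $(0,+\infty)$. Assume that $h(1)=h'(1)=0<h''(1)$, that $h'(0^+)=-\infty$, and that

$$h''(1)(1-1/t)\le h'(t)\le h''(1)(t-1)\qquad\forall t>0.$$

For $\nu\ge\mu h''(1)>0$, put

$$\varphi(t)=\mu h(t)+\frac\nu2(t-1)^2,\qquad d(y,x)=\sum_{j=1}^p x_j^2\,\varphi(y_j/x_j),\qquad \Psi(y,x)=\nabla_y d(y,x).$$

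With $\kappa=\varphi''(1)\le2\nu$, we have

$$\kappa(1-1/t)\le\varphi'(t)\le\kappa(t-1).\tag{3}$$

Hence $d(y,x)\le\kappa\|y-x\|^2$ when $y\ge x/2$. The function $d(\cdot,x)$ is $\nu$-strongly convex. By [1, Lemma 3.4],

$$\langle z-y,\Psi(y,x)\rangle\le\frac\kappa2\big(\|z-x\|^2-\|z-y\|^2\big)\qquad\forall x,y>0,\ z\ge0.\tag{4}$$

**Algorithm.** Fix $\lambda>0$, $\sigma\in(0,1)$ and $x^0=y^0>0$. Start with $k=0$ and $i=1$.

*Step 1.* Given a convex model $\widehat f^{\,i}:\mathbb R^p\to\mathbb R$, compute the minimizer $y^i>0$ and the minimum value $m_i$ of $\widehat f^{\,i}+\lambda^{-1}d(\cdot,x^k)$.

*Step 2.* Call the oracle at $y^i$. If $f(x^k)-f(y^i)\ge\sigma[f(x^k)-\widehat f^{\,i}(y^i)]$, the step is *serious*: put $x^{k+1}=y^i$ and replace $k$ by $k+1$. Otherwise the step is *null*.

*Step 3.* Replace $i$ by $i+1$ and return to Step 1.

The vector $\gamma^i=-\lambda^{-1}\Psi(y^i,x^k)$ belongs to $\partial\widehat f^{\,i}(y^i)$. The two cuts in (1) are

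$$l^i=\widehat f^{\,i}(y^i)+\langle\gamma^i,\cdot-y^i\rangle,\qquad c^i=f(y^i)+\langle s(y^i),\cdot-y^i\rangle .$$

We consider the following conditions on the models:

- **(M1)** $c^i\le\widehat f^{\,i+1}\le f$ for all $i\ge0$;
- **(M2)** $l^i\le\widehat f^{\,i+1}$ if step $i$ is null;
- **(M3)** $l^i\le\widehat f^{\,i+1}$ if step $i$ is serious.

In [12] the two cuts are required only after null steps. However, both models proposed there, the full model and (1), satisfy (M1)–(M3).

Throughout, $f$ is $L$-Lipschitz, and (P) has a solution $x^*$, with value $f^*$, such that $\|x^0-x^*\|\le D$. The letters $c$ and $C$ denote positive constants that depend only on $L,D,\lambda,\sigma,\varphi$ and may change from line to line. The iterations with center $x^k$ form *stage* $k$. Let $N(\varepsilon)$ be the number of iterations made until a center satisfies $f(x^k)-f^*\le\varepsilon$. We write

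$$\alpha=\lambda/\kappa,\qquad f_k=f(x^k),\qquad\Delta_k=f_k-f^*,\qquad a_k=f_k-f_{k+1},$$

and, for an iteration $i$ of stage $k$,

$$\delta_i=f_k-m_i,\qquad v_i=f_k-l^i(y^i),\qquad e_i=f(y^i)-l^i(y^i),\qquad \xi^i=s(y^i)-\gamma^i.$$

Step $i$ is null exactly when $e_i>(1-\sigma)v_i$.

**Lemma 2.1.** *Assume (M1) and (M2), and let $i$ belong to stage $k$.*

*(i) We have $\|\xi^i\|\le2L$, $\ 0\le e_i\le C$, and $c\|y^i-x^k\|^2\le\delta_i\le v_i\le C\delta_i$.*

*(ii) For all $z\in X$ and $r\in[0,1/2]$,*

$$l^i(z)\ge l^i(y^i)+\frac{\|z-y^i\|^2-\|z-x^k\|^2}{2\alpha}\ge f_k-C\delta_i-C\sqrt{\delta_i}\,\|z-y^i\|,\tag{5}$$

$$f(z)\ge f_k-C\delta_i-C\sqrt{\delta_i}\,\|z-y^i\|+\langle\xi^i,z-y^i\rangle_+,\tag{6}$$

$$\delta_i\ge r\,(f_k-f(z))-r^2\|z-x^k\|^2/\alpha.\tag{7}$$

*(iii) If step $i$ is null, then*

$$\delta_i-\delta_{i+1}=m_{i+1}-m_i\ge\frac{\nu}{2\lambda}\|y^i-y^{i+1}\|^2+\big(e_i-\langle\xi^i,y^i-y^{i+1}\rangle\big)_+\ge c\delta_i^2,\tag{8}$$

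$$e_{i+1}+\langle\xi^{i+1},y^i-y^{i+1}\rangle\le e_i.\tag{9}$$

*(iv) If step $i$ is serious, then $\sigma\delta_i\le\sigma v_i\le a_k$, $\ \|x^{k+1}-x^k\|^2\le Ca_k$, and*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\alpha(\Delta_k-a_k/\sigma).\tag{10}$$

*Under (M3), we also have $\delta_j\le Ca_k$ for every iteration $j$ of stage $k+1$.*

**Proof.** (i) Since $l^i\le f$, we have $\|\gamma^i\|\le L$. Strong convexity then gives $\|y^i-x^k\|\le\lambda L/\nu$. By (M1), $e_i\le2L\|y^i-y^{i-1}\|\le C$. The point $y^i$ also minimizes $l^i+\lambda^{-1}d(\cdot,x^k)$, so

$$l^i(z)+\lambda^{-1}d(z,x^k)\ge m_i+\frac{\nu}{2\lambda}\|z-y^i\|^2\qquad\forall z>0.\tag{11}$$

The choice $z=x^k$ gives the lower bound on $\delta_i$. The choice $z=(x^k+y^i)/2$ gives $v_i/2\le\delta_i+\|y^i-x^k\|^2/(4\alpha)\le C\delta_i$.

(ii) Inequality (5) follows from (4) and (i). It implies (6), because $f\ge\max\{l^i,c^i\}$ and $c^i=l^i+e_i+\langle\xi^i,\cdot-y^i\rangle$. For (7), apply (11) at $x^k+r(z-x^k)$.

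(iii) The first inequality in (8) follows from $\widehat f^{\,i+1}\ge\max\{l^i,c^i\}$ and (11) at $y^{i+1}$. If $\|y^i-y^{i+1}\|\ge e_i/(4L)$, the quadratic term is at least $ce_i^2$. Otherwise the positive part is at least $e_i/2\ge ce_i^2$. Since $e_i>(1-\sigma)\delta_i$, this proves (8).

Next, (11) for the index $i+1$ at $z=y^i$ gives $l^{i+1}(y^i)\ge l^i(y^i)$. Together with $c^{i+1}(y^i)\le f(y^i)$, this yields (9).

(iv) The first assertions follow from the descent test and (i). Inequality (10) is the first part of (5) at $z=x^*$. Under (M3), (5) and strong convexity give $m_{i+1}\ge f_k-C\delta_i$, so $\delta_{i+1}\le Ca_k$. Finally, $\delta_j$ is nonincreasing within a stage. □

Let $\delta$ be an integer power of $2$. We say that a null step has *level* $\delta$ if $\delta<\delta_i\le2\delta$. By (8), the null steps of level $\delta$ in a stage are consecutive, and there are at most $C/\delta$ of them. Kiwiel's estimate now carries over to the interior method.

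**Proposition 2.2.** *Under (M1) and (M2), we have $\|x^k-x^*\|\le C$, $\sum_k\Delta_k\le C$, and $\delta_i\ge c\Delta_k^2$ in stage $k$. Moreover, $N(\varepsilon)\le C\varepsilon^{-3}$.*

**Proof.** Summing (10) bounds $\|x^k-x^*\|$. Then (7), with $z=x^*$ and $r=c\Delta_k$, gives $\delta_i\ge c\Delta_k^2$. Summing over the levels, we see that a stage with $\Delta_k>0$ ends after at most $C\Delta_k^{-2}$ iterations. Summing (10) again gives $\sum\Delta_k\le C$. So at most $C/\varepsilon$ stages have $\Delta_k>\varepsilon$. □

Null steps raise $m_i$. The next lemma measures how much a serious step can lower it.

**Lemma 2.3.** *Assume (M1)–(M3). Let step $i$ be serious, and put $r_j=|x_j^{k+1}-x_j^k|$. Then $m_i-m_{i+1}\le\sum_j\Lambda_j$, where $\Lambda_j\le Cr_j^{3/2}$ for all $j$, and*

$$\Lambda_j\le\frac{r_j^2}{\alpha}\Big(1+C\frac{r_j}{x_j^k}\Big)\qquad\text{if } r_j\le x_j^k/10.$$

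**Proof.** By (M3), $m_{i+1}\ge\min\,[\,l^i+\lambda^{-1}d(\cdot,x^{k+1})]$. Writing $a=x_j^k$, $b=x_j^{k+1}$ and $r=r_j$, we may therefore take

$$\lambda\Lambda_j=a^2\varphi(b/a)+\max_{z>0}\big[a\varphi'(b/a)(z-b)-b^2\varphi(z/b)\big].$$

By (4) and strong convexity, the maximum is at most $Cr^2$. The first term is at most $\kappa r^2$ if $b\ge a/2$. If $b<a/2$, then $a\le2r$, and (3) together with $|\gamma^i_j|\le L$ gives

$$a^2\varphi(b/a)\le\int_0^a\min\{\lambda L,\kappa a^2/z\}\,dz\le\int_0^a\frac{\sqrt{\lambda L\kappa}\;a}{\sqrt z}\,dz\le Cr^{3/2}.$$

Since $r\le C$, the first bound follows.

Now let $r\le a/10$. The maximizer satisfies $b\varphi'(z/b)=a\varphi'(b/a)$, so $|z-b|\le4r\le b/2$. By (3), $\varphi'(t)=\kappa(t-1)+O((t-1)^2)$ for $|t-1|\le1/2$. Consequently

$$\lambda\Lambda_j\le\frac\kappa2r^2+\kappa r|z-b|-\frac\kappa2(z-b)^2+C\frac{r^3}a\le\kappa r^2+C\frac{r^3}{a}.\qquad\square$$

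## 3. Upper Bounds in Dimensions One and Two

In this section we assume (M1)–(M3). It suffices to count, for small $\varepsilon$, the null steps in the stages of

$$K=\{k:\varepsilon<\Delta_k\le2\varepsilon\}.$$

Indeed, we can add the counts for $\varepsilon,2\varepsilon,4\varepsilon,\dots$. Proposition 2.2 handles the serious steps, as well as the stages in which $\Delta_k$ exceeds a fixed threshold.

We shall use the estimates

$$|K|\le\frac C\varepsilon,\qquad\sum_{k\in K}\|x^{k+1}-x^k\|\le C,\qquad |j-k|\le C\Big(1+\frac{\|x^j-x^k\|}{\varepsilon}\Big)\quad(j,k\in K).\tag{12}$$

The first comes from Proposition 2.2. The second follows from the Cauchy–Schwarz inequality and $\sum_Ka_k\le2\varepsilon$. The third is obtained by summing (10) between $j$ and $k$.

Only levels $\delta\ge c\varepsilon^2$ occur in $K$. A stage of $K$ is called *$\delta$-active* if it contains a null step of level $\delta$. By Lemma 2.1(iv),

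$$|f_j-f_k|\ge c\delta\quad\text{for distinct $\delta$-active stages } j,k.\tag{13}$$

**Lemma 3.1.** *Let $e,e'>0$ and $ss'>0$. If $s\zeta\ge0.8\,e$ and $e'+s'\zeta\le1.1\,e$, then $e'|s'|\le e|s|/2$.*

**Proof.** We have $e'/e+0.8\,s'/s\le1.1$. So the product of these two terms is at most $0.55^2<0.4$. □

**Proposition 3.2.** *If $p=1$ and (M1)–(M3) hold, then $N(\varepsilon)\le C/\varepsilon$.*

**Proof.** By (13), for any fixed $c_1>0$ the levels $\delta\ge c_1\varepsilon$ contribute $O(1/\varepsilon)$ null steps. There are $O(\log(1/\varepsilon))$ other levels, so it is enough to prove two assertions.

**a.** *If $c_1$ is small, a stage has $O(\log(1/\varepsilon))$ null steps of each level $\delta<c_1\varepsilon$.*

Call such a step short if $\delta_i-\delta_{i+1}\le c_0\delta$. At most $2/c_0$ of them are not short. For small $c_0$, (8) shows that a short step satisfies $\xi^i(y^i-y^{i+1})\ge0.8e_i$, and that $|\xi^i|$ exceeds the coefficient $C\sqrt{\delta_i}$ in (6).

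Suppose that steps $i$ and $i+1$ are short and $\xi^i\xi^{i+1}<0$. Then either $\xi^j(x^*-y^j)\ge0$ for some $j\in\{i,i+1\}$, or $x^*$ lies between $y^i$ and $y^{i+1}$. In both cases (6) gives $\Delta_k\le C\delta$, which is impossible for small $c_1$.

Hence, by (9) and Lemma 3.1, $e_i|\xi^i|$ is at least halved at each step of a run of short steps. It lies between $c\delta^{3/2}$ and $C$, which proves the assertion.

**b.** *Only $O(\log^2(1/\varepsilon))$ stages of $K$ contain a null step.*

Let stage $k$ begin with a null step $i$. We have $c\varepsilon\le|s(x^k)|\le L$. We treat the case $s(x^k)>0$; the other is analogous. By (M1), $c|x^k-y^i|^2\le v_i\le s(x^k)(x^k-y^i)$. Thus $0<x^k-y^i\le Cs(x^k)$, and the failure of the descent test gives $s(y^i)<\sigma s(x^k)$.

Fix $S=L\sigma^n$. Consider the stages of this kind with $\sigma S<s(x^k)\le S$, and let $j$ be the last one. Since $f_j\le f_k$ and subgradients are monotone, $y^i\le x^j\le x^k$. Therefore

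$$f_k-f_j\ge\sigma S(x^k-x^j)\ge c(x^k-x^j)^2.$$

Now (7) at $z=x^j$ yields $a_k\ge c(f_k-f_j)$. So $f_k-f_j$ decreases geometrically along these stages. It is at least $c\varepsilon^2$ for $k<j$, so there are $O(\log(1/\varepsilon))$ such stages. Finally, only $O(\log(1/\varepsilon))$ values of $n$ occur. □

Now let $p=2$. Fix a level $\delta$ with $c\varepsilon^2\le\delta\le\varepsilon^{3/2}$, and let $n_k$ be the number of null steps of level $\delta$ in stage $k$. Put

$$\theta=\varepsilon^{1/3},\qquad w=\delta/\theta.$$

Uniformly in $\delta$, we have $\sqrt\delta=o(\theta)$, $w=o(\sqrt\delta)$ and $w=o(\varepsilon)$.

Given a constant $C_1\ge1$, we call a $\delta$-active stage $k$ *narrow* if the two coordinates can be named $t$ and $u$ so that the following holds. Writing $x^k=(t_k,u_k)$, there is a point $(\hat t,\hat u)$ with $|\hat t-t_k|\le C_1\sqrt\delta$ such that

$$f(t,u)\ge f_k-C_1\delta-C_1\sqrt\delta\,|t-\hat t|+\theta\big(|u-\hat u|-2|t-\hat t|\big)_+\qquad\forall(t,u)\in X.\tag{14}$$

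**Lemma 3.3.** *For a suitable constant $C_1$, the sum of $n_k$ over the stages of $K$ that are not narrow is at most $C\varepsilon^{-7/3}\log(1/\varepsilon)$.*

**Proof.** The argument has three parts.

**a.** *In most stages the vectors $\xi^i$ are nearly collinear.*

For a $\delta$-active stage $k$, let $P_k$ be the convex hull of $0$ and the vectors $\xi^i$ of its null steps of level $\delta$. Let $\rho_k$ be the inradius of $P_k$, and put $\theta_k=\max\{\rho_k,\theta\}$. We claim that

$$\sum_k\theta_k^2/\delta\le C\varepsilon^{-7/3}.\tag{15}$$

Since $\varepsilon\le C\sqrt\delta$, inequality (6) at $z=x^j$ gives

$$\langle\xi,x^j-x^k\rangle\le C\sqrt\delta\qquad\forall\xi\in P_k,\ j\in K.$$

Let $\theta\le r\le2L$. Suppose that $P_j$ and $P_k$ contain discs of radius $r$ whose centers are at most $r$ apart. Maximizing the above inequality over each disc and adding the results, we obtain $r\|x^j-x^k\|\le C\sqrt\delta$. By (12), $|j-k|\le C\sqrt\delta/(r\varepsilon)$.

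The disc of radius $2L$ can be covered by $Cr^{-2}$ sets of diameter $r$. Hence at most $C\sqrt\delta/(\varepsilon r^3)$ stages have $\rho_k\ge r$. Summing over $r=\theta,2\theta,4\theta,\dots$ gives

$$\sum_k\theta_k^2\le C\theta^2/\varepsilon+C\sqrt\delta/(\varepsilon\theta),$$

and (15) follows because $\delta\ge c\varepsilon^2$.

**b.** *Without a change of sign, a stage has few null steps.*

By Blaschke's theorem (see [14]), a compact convex planar set of inradius $\rho$ lies in a strip of width $3\rho$. As $0\in P_k$, there is an orthonormal basis $(\mathbf n,\mathbf n^\perp)$ with $|\langle\xi,\mathbf n^\perp\rangle|\le3\theta_k$ on $P_k$. Put

$$s_i=\langle\xi^i,\mathbf n\rangle,\qquad \zeta_i=\langle y^i-y^{i+1},\mathbf n\rangle.$$

Call a null step of level $\delta$ short if $\delta_i-\delta_{i+1}\le(c_0\delta/\theta_k)^2$. By (8), we can fix $c_0$ so small that every short step satisfies

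$$3\theta_k\|y^i-y^{i+1}\|\le(1-\sigma)\delta/10\le e_i/10,\qquad\delta_i-\delta_{i+1}\le e_i/10.$$

At most $C\theta_k^2/\delta$ null steps of level $\delta$ are not short. For a short step, (8) gives $s_i\zeta_i\ge0.8e_i$. In particular,

$$|s_i|\ge24\theta_k,\qquad\|y^i-y^{i+1}\|\le w.$$

If step $i+1$ is short as well, (9) gives $e_{i+1}+s_{i+1}\zeta_i\le1.1e_i$. Moreover, $c\delta\theta\le e_i|s_i|\le C$. By Lemma 3.1, a run of short steps on which $s_i$ keeps its sign has length $O(\log(1/\varepsilon))$. So

$$n_k\le C\log(1/\varepsilon)\,\theta_k^2/\delta,$$

unless two consecutive short steps have $s_is_{i+1}<0$.

**c.** *Such a change of sign makes the stage narrow.*

Name the coordinates so that $|\mathbf n_u|\ge1/\sqrt2$, and put $(\hat t,\hat u)=y^i$. For $j\in\{i,i+1\}$ we have $|\langle\xi^j,\mathbf n^\perp\rangle|\le|s_j|/8$. Hence $|\xi^j_u|\ge|s_j|/2$ and $|\xi_t^j|\le|s_j|$, and the numbers $\xi_u^i$ and $\xi_u^{i+1}$ have opposite signs.

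Given $z=(t,u)\in X$, choose $j$ with $\xi^j_u(u-\hat u)\ge0$. Put $B=(|u-\hat u|-2|t-\hat t|)_+$. Then

$$\langle\xi^j,z-y^j\rangle_+\ge|s_j|\Big(\tfrac12|u-\hat u|-|t-\hat t|-2w\Big)_+\ge12\theta B-48\delta,$$

and $\|z-y^j\|\le w+3|t-\hat t|+B$. Since $\sqrt\delta=o(\theta)$, inequality (6) for the index $j$ yields (14) with a suitable $C_1$. The lemma now follows from b. and (15). □

**Lemma 3.4.** *The sum of $n_k$ over the narrow stages is at most*

$$C\big(\delta^{-5/4}+\varepsilon^{-1/3}\delta^{-1}+\varepsilon^{-3/2}\delta^{-1/2}\big).$$

**Proof.** The two ways of naming the coordinates can be counted separately, so we fix one of them.

**a.** *The valley floor is nearly affine on $O(\delta^{-1/4})$ intervals.*

Let $\Omega\subset X$ be a compact box of diameter at most $C$ that contains all the centers. Define the convex function

$$F(t)=\min\{f(t,u):(t,u)\in\Omega\},$$

with value $+\infty$ outside the projection of $\Omega$. Let $I$ be the compact interval on which $F$ has a subgradient of modulus at most $2C_1\sqrt\delta$. Then $F$ is $2C_1\sqrt\delta$-Lipschitz on $I$, and it grows at least at this rate away from $I$. The measure $F''$ has mass at most $4C_1\sqrt\delta$ on the interior of $I$.

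For an interval $Q$, let $3Q$ be the concentric interval of triple length. Starting from $I$, bisect each interval $Q$ until one of the following holds:

$$|Q|\le\sqrt\delta,\qquad\text{or}\qquad 3Q\subset\operatorname{int}I\ \text{ and }\ |Q|\,F''(3Q)\le\delta.$$

The number of bisected intervals of a given length $r>\sqrt\delta$ is at most $C\min\{1/r,\ r/\sqrt\delta\}$. Summing over the lengths, we find that the final partition has at most $C\delta^{-1/4}$ intervals.

Let $Q$ be a final interval with $|Q|>\sqrt\delta$. Let $\ell$ be a tangent to $F$ at its midpoint, and put $G(t,u)=f(t,u)-\ell(t)$. Then $G\ge0$ on $\Omega$, and $F-\ell\le2\delta$ on $3Q$. Join two points of $\Omega$ that attain $F$ at the ends of $3Q$. This gives a chord $\{(t,b(t)):t\in3Q\}\subset\Omega$ on which $G\le2\delta$.

The length $W(t)$ of the section $\{u:(t,u)\in\Omega,\ G(t,u)\le3\delta\}$ is concave on $3Q$. Put $C_2=2(3+C_1+2C_1^2)$. The set $\{t\in Q:W(t)\le C_2w\}$ consists of at most two closed intervals, which we call *thin*. If $t$ lies in a thin interval and $(t,u)\in\Omega$, convexity in $u$ gives

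$$|u-b(t)|\le C_2w\max\{1,G(t,u)/\delta\}.\tag{16}$$

Let $E$ be the set of endpoints of all final intervals and all thin intervals. Thus $|E|\le C\delta^{-1/4}$. Call a stage *marginal* if $|f_k-F(t')|\le C_3\delta$ for some $t'\in E$. The large constant $C_3$ is fixed in b. and c. below.

By (13), at most $C|E|$ marginal stages are $\delta$-active. They contribute at most $C\delta^{-5/4}$ null steps of level $\delta$. Since $f_k$ decreases, the other stages of $K$ form at most $|E|+1$ groups of consecutive stages.

**b.** *If stage $k$ is narrow and not marginal, then $t_k$ lies in a thin interval and $G(x^k)\le C\delta$.*

By (14),

$$F(t)\ge f_k-C\delta-C_1\sqrt\delta\,|t-t_k|\quad\forall t,\qquad\text{while}\qquad F(t_k)\le f_k.$$

Suppose that $t_k\notin I$, and let $t'$ be the nearest endpoint of $I$. Then $F(t_k)\ge F(t')+2C_1\sqrt\delta|t_k-t'|$. These inequalities force $0\le f_k-F(t')\le C\delta$, so the stage is marginal if $C_3$ is large.

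Hence $t_k\in I$ and $0\le f_k-F(t_k)\le C\delta$. As $F$ is $2C_1\sqrt\delta$-Lipschitz on $I$, a large $C_3$ ensures that $\operatorname{dist}(t_k,E)>C_1\sqrt\delta$. So $t_k$ and $\hat t$ lie in the same component of $I\setminus E$, inside a final interval $Q$ with $|Q|>\sqrt\delta$.

Now (14) and $\ell(\hat t)\le F(\hat t)\le f_k+2C_1^2\delta$ give

$$G(\hat t,u)\ge\theta|u-\hat u|-(C_1+2C_1^2)\delta.$$

Thus $W(\hat t)\le C_2w$, and $\hat t$ and $t_k$ lie in the same thin interval. Also $G(x^k)\le f_k-F(t_k)+2\delta\le C\delta$, with $C$ independent of $C_3$.

Consider from now on a group that contains a narrow stage. Let $k_1$ be its first narrow stage and $k_2$ its last stage. Let $J\subset Q$ be the thin interval containing $t_{k_1}$. Put

$$p^k=(t_k,b(t_k)),\qquad r_k=|t_{k+1}-t_k|/|Q|.$$

**c.** *For a suitable constant $A$ and all $k_1\le k\le k_2$,*

$$t_k\in J,\qquad G(x^k)\le A\delta,\qquad\|x^k-p^k\|\le Cw,\qquad a_k\le C\delta,\qquad r_k\le1/20.\tag{17}$$

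By b., the first two assertions hold for $k=k_1$ if $A$ is large. Assume that they hold for some $k\le k_2$. The third then follows from (16). Apply (7) with $z=p^k$ and $r=1/2$. Since $w^2=o(\delta)$, we obtain

$$a_k\ge\frac\sigma2G(x^k)-2\delta.$$

On the other hand, the slope of $\ell$ has modulus at most $2C_1\sqrt\delta$, so

$$0\le G(x^{k+1})\le G(x^k)-a_k+C\sqrt{\delta a_k}\le G(x^k)-\tfrac12a_k+C\delta.$$

It follows that $a_k\le2(A+C)\delta$ and $G(x^{k+1})\le(1-\sigma/4)G(x^k)+C\delta$, with $C$ independent of $A$. For large $A$, this gives $G(x^{k+1})\le A\delta$.

Since stage $k$ is not marginal, $\operatorname{dist}(t_k,E)\ge(C_3-A)\sqrt\delta/(2C_1)$. Having fixed $A$, we take $C_3$ so large that this exceeds $20\|x^{k+1}-x^k\|$. Then $t_{k+1}\in J$ and $r_k\le1/20$, which completes the induction.

**d.** *The numbers $t_{k_1},\dots,t_{k_2}$ are monotone. Hence $\sum_{k_1\le k<k_2}r_k\le1$.*

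Since $\delta$ and $w$ are $o(\varepsilon)$, (10) and (17) give

$$\|p^k-x^*\|^2-\|p^{k+1}-x^*\|^2\ge\alpha\varepsilon\qquad(k_1\le k<k_2).$$

On the line containing the chord, let $\zeta_k$ be the signed distance from the projection of $x^*$ to $p^k$. Then $\zeta_k^2-\zeta_{k+1}^2\ge\alpha\varepsilon$, whereas $|\zeta_k-\zeta_{k+1}|\le C\sqrt\delta<\sqrt{\alpha\varepsilon}$. So the $\zeta_k$ have constant sign and decreasing modulus.

**e.** *For $k_1\le k<k_2$, the serious step $i$ of stage $k$ satisfies*

$$m_i-m_{i+1}\le\ell(t_k)-\ell(t_{k+1})+C\big(\delta r_k+w\|x^{k+1}-x^k\|+w^{3/2}\big).\tag{18}$$

The affine functions $t$ and $b(t)$ are nonnegative on $3Q$. Hence $|t_{k+1}-t_k|\le r_kt_k$ and $|b(t_{k+1})-b(t_k)|\le r_kb(t_k)$. By (17), $|u_{k+1}-u_k|\le r_ku_k+Cw$. So $|u_{k+1}-u_k|$ is at most $2r_ku_k$ or at most $2Cw$. In either case, Lemma 2.3 gives

$$m_i-m_{i+1}\le\|x^{k+1}-x^k\|^2/\alpha+C\delta r_k+Cw^{3/2}.\tag{19}$$

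Consider the affine function of $z=(t,u)$ defined by

$$\chi(z)=l^i(x^{k+1})+\frac{\|z-x^{k+1}\|^2-\|z-x^k\|^2}{2\alpha}-\ell(t).$$

By (5), $\chi\le G$ on $\Omega$, so $\chi\le2\delta$ on the chord. Moreover, $|\partial_u\chi|\le\|x^{k+1}-x^k\|/\alpha$ and $\chi(x^{k+1})\ge-e_i-Ca_k\ge-C\delta$. Thus $\chi(p^{k+1})\ge-C\delta$.

The chord extends by at least $|Q|$ on both sides of $t_{k+1}$. Therefore the slope of $t\mapsto\chi(t,b(t))$ has modulus at most $C\delta/|Q|$, and

$$\frac{\|x^{k+1}-x^k\|^2}{\alpha}-\big(\ell(t_k)-\ell(t_{k+1})\big)=\chi(x^k)-\chi(x^{k+1})\le C\delta r_k+Cw\|x^{k+1}-x^k\|.$$

Combining this with (19) proves (18).

**f.** *Counting the null steps.*

At the end of stage $k_1$ we have $m_i\ge f_{k_1}-C\delta$, and at the end of stage $k_2$ we have $m_i\le f_{k_2}$. Moreover, $\ell(t_{k_1})-\ell(t_{k_2})\le f_{k_1}-f_{k_2}+A\delta$. By d. and e., the total increase of $m_i$ at the null steps of stages $k_1+1,\dots,k_2$ is at most

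$$C\delta+C\sum_{k_1\le k<k_2}\big(w\|x^{k+1}-x^k\|+w^{3/2}\big).$$

Each null step of level $\delta$ increases $m_i$ by at least $c\delta^2$, and $n_{k_1}\le C/\delta$. Summing over the groups and using (12), we obtain at most

$$C|E|/\delta+C\delta^{-2}\big(w+w^{3/2}/\varepsilon\big)$$

null steps of level $\delta$. This is the required bound. □

**Theorem 3.5.** *If $p=2$ and (M1)–(M3) hold, then $N(\varepsilon)\le C\varepsilon^{-5/2}$.*

**Proof.** The levels $\delta>\varepsilon^{3/2}$ contribute at most $C\varepsilon^{-3/2}$ null steps to each stage of $K$, hence $C\varepsilon^{-5/2}$ in all. For the remaining levels, add the bounds of Lemmas 3.3 and 3.4 over the powers of two $\delta\ge c\varepsilon^2$. The result is at most $C\varepsilon^{-7/3}\log^2(1/\varepsilon)+C\varepsilon^{-5/2}$. □

## 4. Worst-Case Examples

Put $\rho=D/2$, $S=L/4$ and $x^0=(\rho,\dots,\rho)$. The first coordinate is called $t$ and, when $p\ge2$, the last one is called $u$. The examples depend on a small parameter $\eta$, proportional to $\varepsilon$. Each is an $L$-Lipschitz maximum of differentiable functions, and the oracle returns the gradient of an active one. Each has minimum value $0$, attained within distance $D$ of $x^0$.

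We follow the method until a trial point $y^i$ has $t\le\rho/2$. The other coordinates of the centers will stay within $O(\eta)$ of $\rho$. Recall that $\gamma_j^i$ is a decreasing function of $y^i_j$. By (3) and strong convexity,

$$x_j^k-y_j^i=\alpha\gamma_j^i\,(1+O(\eta))\qquad\text{whenever $\gamma^i_j$ or $x^k_j-y^i_j$ is }O(\eta).\tag{20}$$

If $\widehat f^{\,i+1}=\max\{l^i,c^i\}$, then $l^{i+1}=(1-\omega)l^i+\omega c^i$ for some $\omega\in[0,1]$. Here $\omega>0$ only if $c^i$ is active at $y^{i+1}$. Let $q_i$ be the slope of $l^i$ in $u$. The first lemma shows that steep cuts enter the aggregate slowly.

**Lemma 4.1.** *Let $\widehat f^{\,i+1}=\max\{l^i,c^i\}$. Write $l^i=l_0+q_i(u-\rho)$ and $c^i=c_0+s(u-\rho)$, where $l_0$ and $c_0$ do not depend on $u$. Suppose that $|s|\ge S$ and $|q_i|\le S/2$. Suppose also that $|l_0-c_0|\le B\eta^2$ at $y^{i+1}$, and that the center of iteration $i+1$ satisfies $|u-\rho|\le B\eta^2$. Then, for small $\eta$,*

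$$|q_{i+1}|\le\max\{|q_i|,CB\eta^2\},\qquad\omega\le2(|q_i|+|q_{i+1}|)/S.$$

**Proof.** The second inequality follows from $q_{i+1}-q_i=\omega(s-q_i)$. For the first, we may assume that $\omega>0$. Let $s>0$; the other case is analogous. Then $q_{i+1}\ge q_i$. Since $c^i\ge l^i$ at $y^{i+1}$, this point satisfies $u-\rho\ge-2B\eta^2/S$. Monotonicity and (20) give $q_{i+1}\le CB\eta^2$. □

**Lemma 4.2.** *Assume (M1) and (M2). Let $f(t,u)=F(t)+G(u)$, where $F$ is $O(\eta)$-Lipschitz, $G(\rho)=0$ and $G(u)\ge S|u-\rho|$. Then $G(u_k)+a_k\le C\eta^2$ for all $k$, provided that $\eta$ is small.*

**Proof.** Write $G_k=G(u_k)$, so that $G_0=0$. By Lemma 2.1(iv),

$$0\le G_{k+1}\le G_k-a_k+C\eta\sqrt{a_k}\le G_k-a_k/2+C\eta^2.$$

As long as $G_k$ is small, (7) at $z=(t_k,\rho)$ gives $a_k\ge\sigma(G_k/2-CG_k^2)\ge\sigma G_k/4$. Hence $G_{k+1}\le(1-\sigma/8)G_k+C\eta^2$, and the result follows by induction. □

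**Theorem 4.3.** *Let $F$ be the differentiable function that equals $\eta t^2$ on $[-\rho,\rho]$ and is affine on either side. Let*

$$f(t,u)=F(t)+S|u-\rho|,\qquad\varepsilon=\eta\rho^2/4.$$

*With the model (1), $N(\varepsilon)\ge c\varepsilon^{-5/2}$ for all small $\eta$.*

**Proof.** Let $\tau_i$ be the first coordinate of $y^i$. Accuracy $\varepsilon$ requires $\tau_i\le\rho/2$. Until then, all cuts have positive slope $O(\eta)$ in $t$. So $\tau_i\le\rho$, and $\tau_i$ changes by $O(\eta)$ per iteration.

The function $l^i(\cdot,\rho)$ is an average of tangents to $F$, with respect to a probability measure $\pi_i$ on the points of tangency. Thus

$$F(t)-l^i(t,\rho)=\eta\int(t-r)^2\,d\pi_i(r)\qquad(|t|\le\rho),$$

and $|\pi_{i+1}(A)-\pi_i(A)|\le\omega$ for every set $A$.

By Lemma 4.2, all centers satisfy $|u_k-\rho|\le C\eta^2$. Let $i_0$ be the first serious step. Then $|q_{i_0}|\le C\eta^2$ by (20), and $\delta_i\le C\eta^2$ for $i\ge i_0$ by Lemma 2.1(iv). For these $i$, inequality (5) gives

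$$0\le F(t)-l^i(t,\rho)\le C\eta^2\qquad\text{for } t\in\{\tau_i,\tau_{i+1}\}.\tag{21}$$

Also $F(\tau_{i+1})-c^i(\tau_{i+1},\rho)=O(\eta^3)$. By induction, Lemma 4.1 shows that $|q_i|\le C\eta^2$ and $\omega\le C\eta^2$ for all $i\ge i_0$.

By (21) and Chebyshev's inequality, $\pi_i$ puts mass at least $3/4$ within distance $C'\sqrt\eta$ of $\tau_i$, for a constant $C'$. So moving $\tau_i$ by more than $2C'\sqrt\eta$ requires total weight at least $1/2$, and therefore at least $c\eta^{-2}$ iterations. The passage from $\rho-O(\eta)$ to $\rho/2$ contains $c\eta^{-1/2}$ disjoint moves of this kind. □

Condition (M3), which is not needed for convergence, cannot be omitted from Theorem 3.5.

**Proposition 4.4.** *Take $\widehat f^{\,i+1}=c^i$ initially and after serious steps, and $\widehat f^{\,i+1}=\max\{l^i,c^i\}$ after null steps. For every small $\varepsilon$, there is a polyhedral function on $\mathbb R^2$ for which $N(\varepsilon)\ge c\varepsilon^{-3}$.*

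**Proof.** Let $\varepsilon=\eta\rho/2$ and $H=M\eta^2$, where $M$ is a large constant. Take

$$f(t,u)=\eta|t|+G(u),\qquad G(u)=\max\{S|u-\rho|,\ 2S|u-\rho|-H\}.$$

By (20), at least $c/\eta$ stages are needed. Lemma 4.2 gives $G(u_k)+a_k\le C\eta^2$, with $C$ independent of $M$. For large $M$, the cut at a center therefore comes from one of the pieces $\pm S(u-\rho)$. Suppose that it comes from $S(u-\rho)$; the other case is analogous.

The first trial point of the stage lowers $u$ by at least a positive constant. This step is null and reveals the piece $-2S(u-\rho)-H$. The $u$-coordinate of the second trial point lies between $u_k$ and the kink $\rho-H/(3S)$ of the model. So its aggregate has $q_i=O(\eta^2)$.

Write the aggregates of the stage as $\eta t+q_i(u-\rho)-\pi_iH$. At the second trial point, $q_i=S(1-3\pi_i)$, so $\pi_i=1/3+O(\eta^2)$. By Lemma 4.1, each later iteration of the stage changes $\pi_i$ by $O(\eta^2)$.

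At the serious step, (5) at $z=(t_{k+1},\rho)$ gives $\pi_iH\le C\eta^2$, again with $C$ independent of $M$. For large $M$, this forces $\pi_i\le1/4$. So every stage has at least $c\eta^{-2}$ iterations. □

In three variables the exponent $3$ is attained even though the aggregate is always kept. Put

$$\tau=\alpha\eta^2,\qquad\Gamma=\frac{4\tau}\sigma,\qquad H=\frac{6\Gamma}\sigma,\qquad\vartheta=\frac{(1-\sigma)\tau}2,\qquad\pi_*=\frac{\vartheta}{9H}.$$

Choose $\beta>0$, with $\beta/\tau$ depending only on $\sigma$, so small that

$$\beta\le\vartheta/100,\qquad5(1-\sigma)^{H/\beta-2}\le1.\tag{22}$$

Finally, let $b=\sqrt{\beta/\alpha}$ and $\bar z=\rho-(H+\tau)/b$. Note that $b$ and $\rho-\bar z$ are constant multiples of $\eta$.

**Theorem 4.5.** *Let $\varepsilon=\eta\rho/2$ and*

$$f(t,z,u)=\eta|t|+G(z,u),\qquad G(z,u)=\max\{S|u-\rho|,\ b|z-\bar z|-H\}.$$

*With the model (1), $N(\varepsilon)\ge c\varepsilon^{-3}$ for all small $\eta$.*

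**Proof.** All cuts contain the term $\eta t$, which we omit. Call the pieces $\pm S(u-\rho)$ *steep*, and call the pieces $\pm b(z-\bar z)-H$ *walls*. If $P$ is one wall, the other is $\bar P=-P-2H$.

Write $G_k=G(x^k)$, and let $\widehat G_i$ be the value of the model at $y^i$ without the term $\eta t$. By (20), the decrease $T$ of $\eta t$ from $x^k$ to $y^i$ lies in $[\tau/2,2\tau]$. Step $i$ is serious exactly when

$$G(y^i)\le(1-\sigma)(T+G_k)+\sigma\widehat G_i.\tag{23}$$

A *sweep* starts at an iteration whose aggregate is a wall $P$ and whose center satisfies $G_k\le\Gamma$ and $P(x^k)\ge-2\beta$. It ends with the first iteration at which the oracle returns $\bar P$. Iteration $1$ starts a sweep, because a wall is active at $x^0$ with value $\tau$.

We show that a sweep has $O(1)$ serious steps and at least $c\eta^{-2}$ iterations, and that it is followed immediately by another sweep. Reaching $t\le\rho/2$ takes at least $c/\eta$ serious steps, so this proves the theorem.

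During a sweep, the aggregate has the form $\pi_iP+q_i(u-\rho)$ with $0\le\pi_i\le1$. Initially $\pi_i=1$ and $q_i=0$. By (20),

$$\pi_i\beta/2\le P(x^k)-P(y^i)\le2\beta.\tag{24}$$

**a.** *Throughout the sweep, including the center produced by its last step,*

$$G_k\le2\Gamma,\qquad|P(y^i)|\le3H,\qquad|q_i|\le C\eta^2,\qquad\widehat G_i=\pi_iP(y^i)+O(\eta^4).$$

*Moreover, $\pi_{i+1}\ge\pi_i-C\eta^2$ for consecutive iterations of the sweep.*

We argue by induction. The values $P(x^k)$ do not increase, so they are at most $\Gamma$. If $G_k\le2\Gamma$, then $\bar P(x^k)\le2\Gamma$, and (24) gives $|P(y^i)|\le3H$ throughout stage $k$.

If the newest cut is $P$, then $|q_i|$ does not increase and $\pi_i$ does not decrease. If it is steep, Lemma 4.1 preserves the bound on $q_i$ and gives $\omega\le C\eta^2$. By (20), the trial point has $u-\rho=O(\eta^2)$. This yields the formula for $\widehat G_i$.

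At a serious step, (23) now gives

$$0\le G_{k+1}\le(1-\sigma)G_k+3\tau+\sigma\pi_iP(y^i).\tag{25}$$

Since $3\tau\le\sigma\Gamma$ and $P(y^i)\le\Gamma$, we conclude that $G_{k+1}\le2\Gamma$.

**b.** *The sweep has $O(1)$ serious steps, and $\pi_i\ge\pi_*/2$ throughout.*

If $\pi_i\le\pi_*$, then $|\widehat G_i|\le0.4\vartheta$ by a. If step $i$ is also null, (23) gives $G(y^i)>0.6\vartheta$.

Suppose that three consecutive iterations $i,i+1,i+2$ of the sweep have $\pi\le\pi_*$, and that the first two are null. If the cut at $y^j$ were $P$ for some $j\in\{i,i+1\}$, we would have

$$\widehat G_{j+1}\ge P(y^{j+1})\ge0.6\vartheta-2\beta>0.4\vartheta.$$

So both cuts are steep. After a null step the newest cut has positive weight, since otherwise $y^{i+1}=y^i$ and $e_i=0$. Hence the cut at $y^i$ is active at $y^{i+1}$, where therefore $S|u-\rho|=|\widehat G_{i+1}|\le0.4\vartheta$. As the cut at $y^{i+1}$ is steep, this contradicts $G(y^{i+1})>0.6\vartheta$.

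Fix an integer $n>16H/(\pi_*\beta)$, independent of $\eta$. Up to the $n$-th serious step of the sweep, a run of iterations with $\pi_i\le\pi_*$ has length at most $3(n+1)$. By a., we have $\pi_i\ge\pi_*/2$ during this time, provided that $\eta$ is small.

By (24), each of these serious steps lowers $P(x^k)$ by at least $\pi_*\beta/4$. The total decrease is at most $4H$, so there are fewer than $n$ of them. Every stage is finite, so the sweep ends.

**c.** *The sweep has at least $c\eta^{-2}$ iterations.*

At its last trial point, $\bar P=G\ge0$, so $P\le-2H$. The corresponding center satisfies $P\le-2H+2\beta\le-H$. Apply (25) to the serious step that produced this center. It gives $\sigma\pi_iH\le3\Gamma$, that is, $\pi_i\le1/2$. The assertion follows from a.

**d.** *The next iteration starts a sweep for $\bar P$.*

By (24), at least $H/\beta-2$ serious steps of the sweep end at points with $P\le0$, and they are its last serious steps. By (25), each of them satisfies

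$$G_{k+1}-3\tau/\sigma\le(1-\sigma)(G_k-3\tau/\sigma).$$

In view of (22), the center $x$ of the next iteration has $G(x)\le\Gamma$. It also satisfies $\bar P(x)\ge-2\beta$.

Let $y$ be the trial point that the single cut $\bar P$ would produce from $x$. Then $\bar P(y)\ge-4\beta$ and $P(y)\le-H$, and $y$ has the same $u$-coordinate as $x$. By a. and b., the value of the old aggregate at $y$ is at most

$$-\pi_*H/2+O(\eta^4)=-\vartheta/18+O(\eta^4)<-4\beta.$$

So the two-cut model coincides with $\bar P$ near $y$. Hence $y$ is the actual trial point, and the new aggregate is $\bar P$. □

We can now collect the results.

**Theorem 4.6.** *Fix $L,D,\lambda>0$, $\sigma\in(0,1)$ and a kernel as in Section 2. Let $N_p(\varepsilon)$ be the supremum of $N(\varepsilon)$ for the model (1), over all $L$-Lipschitz convex functions on $\mathbb R^p$, all subgradient oracles, and all positive starting points within distance $D$ of a solution of (P). Then (2) holds as $\varepsilon\to0$, with constants independent of $p$.*

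*The same is true for the standard proximal bundle method, where $X=\mathbb R^p$, the starting point need not be positive, and $d(y,x)=\frac12\|y-x\|^2$.*

**Proof.** The upper bounds are Propositions 2.2 and 3.2 and Theorem 3.5. For $p=1$, the function $\eta|t|$ with $\varepsilon=\eta\rho/2$ needs $c/\eta$ iterations, by (20). Theorems 4.3 and 4.5 give the lower bounds for $p=2$ and $p=3$. For $p>3$, add variables on which $f$ does not depend.

For the standard method, take $\kappa=\nu=1$ and drop the positivity restrictions. Then (4) is an identity, and (20) holds without the error term. Lemma 2.3 is replaced by $m_i-m_{i+1}\le\|x^{k+1}-x^k\|^2/\alpha$, which gives (19) directly. All the other arguments, including that of Proposition 4.4, are unchanged. □

The examples depend on $\varepsilon$, and the lower bounds concern two-cut models only. With the full model, every null step on the function of Theorem 4.5 reveals a new one of its eight affine pieces, so $O(\varepsilon^{-1})$ iterations suffice. Aggregation can therefore multiply the work by a factor of order $\varepsilon^{-2}$, even on a polyhedral problem in three variables.
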